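\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}

\title{When Forces Stop Helping: Worst-Case Bounds for\\ Sampling from Rough Energy Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many exact energy and force evaluations are needed to sample a Boltzmann distribution on $\R^n$. The potential is the sum of a smooth part, with Hessian bounded by one and Poincar\'e constant at most $\kappa$, and a rough part with amplitude $M\geq1$ and length scale $\eps$. We prove that in the worst case every algorithm, even one started at equilibrium, needs
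$e^{M}\kappa\min\{n,1/\eps\}\,\delta^{-2}$
evaluations to estimate a bounded observable to a small error $\delta$. The bound holds up to a power of $H=\log(e^M\kappa n/\delta)$, provided $\min\{n,1/\eps\}$ exceeds a power of $H$. For $\eps\leq 1/n$ it is attained by Random Walk Metropolis, which is therefore nearly minimax optimal among all algorithms with access to forces. We also construct a sampler for well conditioned landscapes with $M=1$ whose smooth part is harmonic on a ball of polynomial radius. On these landscapes the optimal cost of a sample is $\min\{n,1/\eps\}$, up to powers of $\log n$, for every $\eps\leq1$.
\end{abstract}

\noindent\textbf{Keywords.} Markov chain Monte Carlo, random walk Metropolis, rough energy landscapes, query complexity, Gaussian random fields

\noindent\textbf{AMS subject classifications.} 65C05, 65C40, 60J22, 68Q17

\section{Introduction}

We are concerned with the cost of computing averages with respect to
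\begin{equation}\label{e:boltz}
\mu(dx)\propto e^{-V(x)}dx,\qquad V=V_0+V_1,\qquad x\in\R^n .
\end{equation}
The term $V_0$ is smooth and confining. The term $V_1$ is bounded but varies on a short scale $\eps$, so it changes the energy by $O(1)$ and the force by $O(1/\eps)$. A simulation code returns $V$ and $\nabla V$, but does not return the two terms separately.

Plech\'a\v{c} and Simpson \cite{PS} showed that such roughness can close the spectral gap of the Metropolis Adjusted Langevin Algorithm (MALA). They also showed that the gap of Random Walk Metropolis (RWM), whose proposal is
\begin{equation}\label{e:rwm}
X^{\rm p}_{k+1}=X_k+\sigma\xi_{k+1},\qquad \xi_{k+1}\sim N(0,I),
\end{equation}
stays open as $\eps\to0$. RWM is slow in high dimension, and in their experiments samplers built on $V_0$ were often much faster. Their paper ends with two questions.
\begin{enumerate}[(a)]
\item When $V_0$ is unknown, can a smoothed landscape, such as the local entropy \cite{Chaudhari}, be extracted cheaply enough to outperform RWM?
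\item Is the loss due to stiffness a generic feature of methods that use gradients, as they conjecture?
\end{enumerate}
Neither question can be settled by examining samplers one at a time. We answer both, in the worst case and in high dimension, with a lower bound that applies to every algorithm.

\subsection{Review of prior work}

Most results on irregular targets concern a particular chain. Livingstone and Zanella \cite{LZ} study the sensitivity of gradient based proposals to mismatched scales. Vogrinc and Kendall \cite{VK} find anomalous optimal scalings on fractional Brownian landscapes. Lee, Shen and Tian \cite{LST} use oscillatory perturbations to obtain lower bounds for MALA and Hamiltonian Monte Carlo (HMC). For RWM on smooth landscapes, spectral gaps of order $1/n$ were derived from isoperimetry in \cite{ALPW}, and directly from a Poincar\'e inequality by Andrieu and Power \cite{AP}.

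For arbitrary algorithms, it is now known that forces are extremely valuable on smooth landscapes. A well conditioned log-concave distribution can be sampled with $n^{o(1)}$ force evaluations \cite{OpenAI}. Guo et al.\ \cite{Guo} extend this to warm starts under a Poincar\'e inequality, at a cost nearly linear in the condition number $\kappa$. Lower bounds in terms of $\kappa$ were obtained in \cite{Chewi}. Zhou and Suzuki \cite{ZS} prove a lower bound of order $\kappa$ under a log-Sobolev inequality. Zou and Wang \cite{ZW} show that the cost at fixed $\kappa$ is $\exp((\log n)^{1/2+o(1)})$. Exponential lower bounds hold when no functional inequality is assumed \cite{HZ}.

Lower bounds are also known for forces corrupted by fresh noise at each call \cite{CBL}. Roughness is harder to analyze, because it is a fixed smooth function. An algorithm may try to cancel it by combining exact evaluations at nearby points.

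The closest work to ours is \cite{ZS,ZW}. Hidden Gaussian fields, features that are visible only at low energy, and a Gaussian tilt to account for the initial sample all appear there. A trace estimate for force observations at coalescing points also appears in \cite{ZW}. Our Lemma~\ref{l:mask} is a different estimate, which compares two length scales. It exploits the fact that the Gaussian kernel is a square, an idea taken from Vyb\'iral's work on quadrature \cite{Vyb}.

\subsection{Landscapes and measures of performance}

Let $\kappa\geq2$, $M\geq1$ and $0<\eps\leq1$. The class $\mathcal V(n,\kappa,M,\eps)$ consists of the potentials $V=V_0+V_1$, with $V_0,V_1\in C^\infty(\R^n)$ and $\mu_0\propto e^{-V_0}$ normalizable, such that
\begin{gather}
\|\nabla^2V_0\|\leq1,\qquad \Var_{\mu_0}(f)\leq\kappa\,\mu_0(|\nabla f|^2)\quad\text{for all Lipschitz }f,\label{e:smooth}\\
\osc V_1\leq M,\qquad |\nabla V_1|\leq\eps^{-1},\qquad \|\nabla^2V_1\|\leq\eps^{-2}.\label{e:rough}
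\end{gather}
Here $\|\cdot\|$ is the operator norm, and the first bound fixes the unit of length. Condition \eqref{e:rough} says that $V_1(x)=v_1(x/\eps)$ for a profile $v_1$ whose first two derivatives are bounded by one. Periodicity is not assumed.

An \emph{algorithm} makes at most $T$ queries. Each query is a point $x\in\R^n$, and the reply is the exact pair $(V(x),\nabla V(x))$. The queries and the output are arbitrary measurable functions of the input, the earlier replies, and a random seed. The parameters of the class are known.

Our main measure of performance is the cost of an average. Let $\mathsf N(n,\kappa,M,\eps,\delta)$ be the least $T$ with the following property. For each measurable $f:\R^n\to[-1,1]$, some algorithm receives one exact sample $X_0\sim\mu$, makes at most $T$ queries, and returns $\hat f$ with
\begin{equation}\label{e:mse}
\E|\hat f-\mu(f)|^2\leq\delta^2\qquad\text{for every }V\in\mathcal V(n,\kappa,M,\eps).
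\end{equation}
This is related to the spectral gap used in \cite{PS}. For a reversible chain let $\mathcal E(f)=\frac12\E_\mu|f(X_1)-f(X_0)|^2$ and $\Gap=\inf_f\mathcal E(f)/\Var_\mu(f)$. The spectral theorem gives
\begin{equation}\label{e:tavc}
\E_\mu\Big|\frac1T\sum_{k<T}f(X_k)-\mu(f)\Big|^2\leq\frac{2\Var_\mu(f)}{T\,\Gap}.
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Results on performance in the presence of roughness}

Let $H=\log(e^M\kappa n/\delta)$. In (i) and (ii) we assume that $\delta$ is below an absolute constant and that $\min\{n,1/\eps\}\geq CH^{30}$, and we suppress powers of $H$.
\begin{enumerate}[(i)]
\item Every algorithm needs $e^M\kappa\min\{n,1/\eps\}\delta^{-2}$ queries on some landscape in the class (Theorem~\ref{t:main}). In this sense stiffness is generic. Every method pays at least a factor $1/\eps$, until that factor reaches $n$.

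\item RWM needs at most $Ce^M\kappa n\delta^{-2}$ queries. For $\eps\leq1/n$ it is therefore optimal in all four parameters at once. In that regime, no scheme that smooths or learns the landscape from evaluations of $V$ and $\nabla V$ has a better worst case.

\item Let $M=1$, and let $V_0$ be well conditioned, harmonic on a ball of polynomial radius, and minimized at a point of norm at most $n$. Then the optimal cost of one sample is $\min\{n,1/\eps\}$, up to powers of $\log n$, for every $\eps\leq1$ (Theorem~\ref{t:harm}). Bounds that treat $V$ as a generic smooth potential, such as that of \cite{Guo}, are of order $\eps^{-2}$ here.
\end{enumerate}

Section~\ref{s:bounds} proves (i) and (ii). Section~\ref{s:alg} constructs the sampler and proves (iii). Section~\ref{s:disc} describes what remains open. Two computations are deferred to the appendices.

\section{Bounds on performance}\label{s:bounds}

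\begin{thm}\label{t:main}
There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\geq2$, $M\geq1$, $0<\eps\leq1$, $0<\delta\leq c$ and $H=\log(e^M\kappa n/\delta)$. If $\min\{n,1/\eps\}\geq CH^{30}$, then
\begin{equation}\label{e:main}
\frac{c}{H^{20}}\,\frac{e^M\kappa\min\{n,1/\eps\}}{\delta^2}\ \leq\ \mathsf N(n,\kappa,M,\eps,\delta)\ \leq\ C\,\frac{e^M\kappa\,n}{\delta^2}.
\end{equation}
The upper bound is achieved by the time average of RWM with $\sigma^2=1/n$.
\end{thm}

We comment on the statement before turning to its proof.
\begin{enumerate}[(i)]
\item The factors in the lower bound multiply. In particular, the cost of seeing through the roughness cannot be paid once and then amortized over the run.

\item Suppose a reversible sampler uses $q$ queries per step and has gap at least $g$ throughout the class. By \eqref{e:tavc}, the theorem with $\delta=c$ gives $q/g\geq c'H^{-20}e^M\kappa\min\{n,1/\eps\}$ for an absolute $c'>0$. This covers MALA, tamed MALA, the Barker proposal and HMC.

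\item For $\kappa=2$, the landscapes in the proof have a strongly convex $V_0$. Roughness of amplitude one thus raises the cost in the well conditioned convex case from $n^{o(1)}$ to $n^{1-o(1)}$.
\end{enumerate}

The lower bound has three steps. A rough Gaussian field hides the force of a smooth one, so that a query reveals only $O(1)$ degrees of freedom of the latter. It then takes nearly $\min\{n,1/\eps\}$ queries to find each new region in which the energy is as low as at equilibrium. Finally, we hide wells in a small fraction of those regions.

\subsection{A roughness independent upper bound}

The next result is essentially a combination of known ones. The comparison step is that of \cite{PS}, with $e^{-M}$ in place of $e^{-3M}$, and the smoothing method is that of \cite{AP}. We include a short proof.

\begin{proposition}\label{p:rwm}
On $\mathcal V(n,\kappa,M,\eps)$, RWM with $\sigma^2=1/n$ satisfies $\Gap\geq ce^{-M}/(\kappa n)$.
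\end{proposition}

\begin{proof}
Let $g(x,y)$ be the density of \eqref{e:rwm}. The gap is the infimum over $f$ of
\[
\frac{\frac12\iint \min\{e^{-V(x)},e^{-V(y)}\}\,g(x,y)\,|f(y)-f(x)|^2\,dx\,dy}{\inf_{m}\int|f-m|^2e^{-V}dx}.
\]
Normalize $0\leq V_1\leq M$. Replacing $V_0$ by $V$ lowers the numerator by a factor of at most $e^{M}$ and does not raise the denominator. It therefore suffices to treat $V=V_0$.

Let $G(x)$ be the projection of $\sigma\nabla V_0(x)$ onto the closed unit ball, which is $\sigma$-Lipschitz. With $\xi=(y-x)/\sigma$ and $\phi(t)=\min\{1,(1-t)_+\}$, set
\[
w(x,y)=\phi\big(G(x)\cdot\xi+|G(x)|\big)\,\phi\big(|\xi|-4\sqrt n\big).
\]
Where $w>0$, we have $\sigma\nabla V_0(x)\cdot\xi\leq1$ and $|\xi|\leq5\sqrt n$. Hence $V_0(y)-V_0(x)\leq14$ there. Writing $\bar\Phi$ for the standard normal tail, we also have $\int wg\,dy\geq\bar\Phi(1)-\frac1{16}>0$.

For bounded $f$ define
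\[
Sf(x)=\frac{\int f(y)\,wg\,dy}{\int wg\,dy},\qquad \mathsf e(x)=\int_{w>0}|f(y)-f(x)|^2g\,dy .
\]
Then $\mu_0(\mathsf e)\leq C\mathcal E(f)$ and $|Sf-f|^2\leq C\mathsf e$. For a unit vector $u$, differentiation in $x$ gives
$|\partial_u(wg)|\leq C\sigma^{-1}(1+|u\cdot\xi|)\,g\,1_{w>0}$ almost everywhere. Since
\[
\partial_uSf(x)=\frac{\int (f(y)-Sf(x))\,\partial_u(wg)\,dy}{\int wg\,dy},
\]
the Cauchy--Schwarz inequality yields $|\nabla Sf|^2\leq Cn\,\mathsf e$. By \eqref{e:smooth},
\[
\Var_{\mu_0}(f)\leq2\kappa\,\mu_0(|\nabla Sf|^2)+2\mu_0(|f-Sf|^2)\leq C\kappa n\,\mathcal E(f).
\]
Bounded functions are dense in $L^2(\mu_0)$, so the proof is complete.
\end{proof}

Together with \eqref{e:tavc}, this proves the upper bound in \eqref{e:main}.

\subsection{What rough forces reveal}

Let $k_\tau(x,y)=e^{-|x-y|^2/2\tau^2}$ on $\R^d$. A centered Gaussian field $Z$ with covariance $b^2k_\tau$ has smooth paths, and for $R\geq2\tau$,
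\begin{equation}\label{e:dudley}
\E\sup_{|x|\leq R}\|\nabla^mZ(x)\|\leq Cb\,\tau^{-m}\sqrt{d\log(R/\tau)},\qquad m=0,1,2.
\end{equation}
To see this, scale to $b=\tau=1$ and index the derivatives by $x$ and by $m$ unit vectors. In the canonical metric this set has diameter at most $C$, and its covering number at radius $t\leq1$ is at most $(CR/t)^{3d}$. Dudley's entropy bound \cite{Ver} gives \eqref{e:dudley}.

Given $x_1,\dots,x_T\in\R^d$, let $E$ be the real span of the functionals $f\mapsto f(x_j)$ and $f\mapsto\partial_if(x_j)$. For $\lambda\in E$ put
\[
\hat\lambda(\xi)=\lambda(x\mapsto e^{\ii\xi\cdot x}),\qquad \|\lambda\|_\tau^2=\E|\hat\lambda(\xi/\tau)|^2,\quad\xi\sim N(0,I).
\]
Thus $\|\lambda\|^2_\tau$ is the variance of $\lambda$ applied to a field with covariance $k_\tau$. The space $E$ can have dimension $T(d+1)$. The next lemma shows that, after removing $T$ dimensions, the rest is almost blind to long scales. No separation of the points is required.

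\begin{lem}\label{l:mask}
For every $\tau>0$ there is a subspace $E_0\subset E$ of codimension at most $T$ with the following property. If $\lambda_1,\lambda_2,\ldots\in E_0$ have Gram matrix $\preceq I$ for $\|\cdot\|_\tau$, then
\begin{equation}\label{e:mask}
\sum_m\|\lambda_m\|_\ell^2\leq C\,T\,\frac{d\tau^2}{\ell^2}\quad\text{for all }\ell^2\geq200\,d\tau^2,
\qquad\text{and}\qquad
\sum_m|\lambda_m(\mathrm{id})|^2\leq C\,T d\tau^2 .
\end{equation}
Here $\lambda(\mathrm{id})\in\R^d$ is obtained by applying $\lambda$ to the coordinate functions.
\end{lem}

\begin{proof}
We may assume that the points are distinct and, by scaling, that $\tau^{-2}=2+1/d$. Let $\gamma$ and $\gamma_+$ be the densities of $N(0,I)$ and $N(0,(1+1/d)I)$. Then
\begin{equation}\label{e:split}
\|\lambda\|_\tau^2=\iint|\hat\lambda(\xi+\eta)|^2\gamma_+(\xi)\gamma(\eta)\,d\xi\,d\eta .
\end{equation}
Let $K=(k_1(x_i,x_j))_{ij}$, which is positive definite, let $A=K^{-1}$, and define
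\[
g_i(x)=k_1(x,x_i)\sum_jA_{ij}k_1(x,x_j),\qquad \Pi=\sum_ig_i .
\]
The number $1-\Pi(x)$ is the conditional variance at $x$ of a field with covariance $k_1$, given its values at $x_1,\dots,x_T$. Hence $\Pi\leq1$ and $\Pi(x_j)=1$, which forces $\nabla\Pi(x_j)=0$. It follows that $\lambda(f\Pi)=\lambda(f)$ for all $\lambda\in E$ and all smooth $f$.

Let $E_0=\{\lambda\in E:\lambda(g_i)=0\text{ for all }i\}$. For $\lambda\in E_0$ and $\omega\in\R^d$,
\[
\hat\lambda(\omega)=\lambda(r_\omega),\qquad r_\omega(x)=\sum_i\big(e^{\ii\omega\cdot x}-e^{\ii\omega\cdot x_i}\big)g_i(x).
\]
Put $P(\xi,\eta)=\sum_{ij}A_{ij}e^{-\ii\xi\cdot x_i-\ii\eta\cdot x_j}$. From $k_1(x,y)=\int e^{\ii\xi\cdot(x-y)}\gamma(\xi)d\xi$ we obtain
\begin{gather*}
r_\omega(x)=\iint e^{\ii(\xi+\eta)\cdot x}P(\xi-\omega,\eta)\big(\gamma(\xi-\omega)-\gamma(\xi)\big)\gamma(\eta)\,d\xi\,d\eta,\\
\iint|P(\xi,\eta)|^2\gamma(\xi)\gamma(\eta)\,d\xi\,d\eta=\tr(AKAK)=T.
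\end{gather*}
By \eqref{e:split}, the functions $\hat\lambda_m(\xi+\eta)$ have a real Gram matrix $\preceq I$ in $L^2(\gamma_+\otimes\gamma)$. Apply $\lambda_m$ to the formula for $r_\omega$, use Bessel's inequality, and shift $\xi$ by $\omega$. This gives
\[
\sum_m|\hat\lambda_m(\omega)|^2\leq\iint|P(\xi,\eta)|^2\,\Xi(\xi,\omega)\,\gamma(\xi)\gamma(\eta)\,d\xi\,d\eta,
\qquad
\Xi(\xi,\omega)=\frac{(\gamma(\xi)-\gamma(\xi+\omega))^2}{\gamma(\xi)\gamma_+(\xi+\omega)}.
\]
Appendix~\ref{a:xi} shows that $\sup_\xi\E\,\Xi(\xi,\omega)\leq Cd/\ell^2$ when $\omega\sim N(0,\ell^{-2}I)$ and $\ell^2\geq64d$. Since $\tau^2\geq1/3$, averaging over $\omega$ proves the first bound.

For the second, note that $\hat\lambda_m(0)=0$, so $\ell\,\hat\lambda_m(\xi/\ell)\to\ii\,\xi\cdot\lambda_m(\mathrm{id})$ as $\ell\to\infty$. Multiply the first bound by $\ell^2$ and apply Fatou's lemma.
\end{proof}

\begin{lem}\label{l:info}
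Let $F=W+Z$, where $W$ and $Z$ are independent centered Gaussian fields on $\R^d$ and $Z$ has covariance $b^2k_\tau$. Suppose a deterministic algorithm observes $(F,\nabla F)$ at $T$ adaptively chosen points. For $\varsigma>0$ set
\[
\mathcal I=T\big(1+Cd\varsigma^2\tau^2/b^2\big).
\]
\begin{enumerate}[(a)]
\item If $W$ has covariance $\varsigma^2\ell^2k_\ell$ with $\ell^2\geq200d\tau^2$, then its conditional mean $\widehat W$ given the replies satisfies $\E\|\widehat W\|_W^2\leq\mathcal I$. Here $\|\cdot\|_W$ is the norm of the reproducing kernel Hilbert space of $W$.
\item If $W(x)=\theta\cdot x$ with $\theta\sim N(0,\varsigma^2I)$, then the conditional law of $\theta$ is Gaussian with covariance $\varsigma^2(I-P)$, where $0\preceq P\preceq I$ and $\tr P\leq\mathcal I$.
\end{enumerate}
\end{lem}

\begin{proof}
Reveal the scalar observations one at a time. Orthonormalize the corresponding functionals with respect to the covariance of $F$, discarding any that depend linearly on earlier ones. This produces $\lambda_1,\lambda_2,\dots$, where $\lambda_m$ is determined by the preceding replies.

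By induction on $m$, the conditional law of $(W,Z)$ is the Gaussian law one would obtain if the functionals had been fixed in advance. In particular, $\lambda_m(F)$ is conditionally standard normal. For a fixed $\lambda$ let $w_\lambda(x)=\Cov(W(x),\lambda(W))$ and $\mathsf q(\lambda)=\Var\lambda(W)=\|w_\lambda\|_W^2$. The $m$th observation adds $\lambda_m(F)w_{\lambda_m}$ to the conditional mean of $W$, and subtracts $w_{\lambda_m}\otimes w_{\lambda_m}$ from its conditional covariance. Hence $\E\|\widehat W\|_W^2=\E\sum_m\mathsf q(\lambda_m)$ in case (a), and $\tr P=\sum_m\mathsf q(\lambda_m)$ in case (b).

On each run, $\sum_m\mathsf q(\lambda_m)$ is the trace of $\mathsf q$ on the final space $E$, so it can be computed in any orthonormal basis. Choose one that extends a basis of $E_0$. There are at most $T$ elements outside $E_0$, and each contributes at most one. The elements in $E_0$, multiplied by $b$, have Gram matrix $\preceq I$ for $\|\cdot\|_\tau$. By \eqref{e:mask}, they contribute at most $CTd\varsigma^2\tau^2/b^2$.
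\end{proof}

\subsection{A random landscape with hidden wells}\label{s:land}

Assume the hypotheses of Theorem~\ref{t:main}. We fix a small absolute constant $c_1$, and then a large absolute constant $C_0$. Set
\[
h=C_0H,\qquad d=\lfloor\min\{n,1/\eps\}\rfloor-1 .
\]
Taking $C$ large in the theorem ensures $d\geq h^{30}$. The symbol $o(1)$ denotes a quantity that tends to zero as $h\to\infty$, uniformly in the other parameters. Until the end of the proof of Lemma~\ref{l:find}, the constants $c,C$ do not depend on $c_1$ or $C_0$.

Let $J$ be an integer with $1\leq J\leq\delta^{-2}$. Define
\begin{gather*}
a^2=\frac d{h^{13}},\qquad \ell^2=\frac d{h^5},\qquad b^2=\frac1{h^4d},\qquad \tau=\frac1d,\\
\Lambda_0=\max\{0,\log(\kappa/h^7)\},\qquad \Lambda=\Lambda_0+M-\tfrac12,\qquad p=\frac{c_1e^{-\Lambda}}{J},
\end{gather*}
and let $t$ solve $\bar\Phi(t)=p$. We consider algorithms with
\begin{equation}\label{e:budget}
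T\leq a^2e^\Lambda J .
\end{equation}
Each of $d$, $J$, $T$, $e^\Lambda$ and $1/p$ is at most $e^h$. In particular, $0\leq t\leq\sqrt{2h}$.

The landscape is built from the following independent random objects:
\begin{itemize}
\item centered Gaussian fields $W$ and $Z$ on $\R^d$, with covariances $a^2k_\ell$ and $b^2k_\tau$, whose sum is denoted by $F$;
\item uniformly distributed unit vectors $u_1,\dots,u_J\in\R^d$;
\item uniformly distributed signs $s_1,\dots,s_J\in\{\pm1\}$.
\end{itemize}
In Lemma~\ref{l:info}(a) we have $\varsigma^2=h^{-8}$ and $d\varsigma^2\tau^2/b^2=h^{-4}$, so that
\begin{equation}\label{e:2T}
\mathcal I\leq2T .
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Define
\[
\zeta(x)=\chi\big(2+h(1-|x|^2/d)\big),\qquad Q_F(x)=\zeta(x)\,\chi\big(-1-4F(x)/a^2\big).
\]
The cutoff $\zeta$ equals one on $B_0=\{|x|^2\leq d(1+1/h)\}$ and vanishes outside $B=\{|x|^2\leq d(1+2/h)\}$. The function $Q_F$ equals one on $B_0\cap\{F\leq-a^2/2\}$ and vanishes outside the \emph{low set}
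\[
\mathcal L=\{x\in B:F(x)\leq-a^2/4\}.
\]
With $\Psi(w)=\chi(w)e^w$, let
\[
\psi_j(x)=\frac1J\Psi\big(h^2(u_j\cdot x-t)\big),\qquad
\Gamma_j=\frac{\psi_j}{1+\sum_i\psi_i},\qquad \Gamma=\sum_j\Gamma_j,\qquad \Sigma=\sum_js_j\Gamma_j .
\]
Thus $|\Sigma|\leq\Gamma\leq1$. For $(x,y,z)\in\R^d\times\R\times\R^{n-d-1}$, the potential is
\begin{equation}\label{e:V}
V=\tfrac12\big(|x|^2+y^2+|z|^2\big)+\zeta F-\Lambda Q_F\Gamma-\log\big(1+\tfrac1{10}Q_F\Sigma\sin y\big).
\end{equation}
We call $\mathcal W_j=\{x\in\mathcal L:u_j\cdot x\geq t\}$ the $j$th \emph{well}. It is a closed set. When $x\notin\mathcal W_j$, neither $V$ nor $\nabla V$ changes if $\psi_j$ is replaced by zero.

By \eqref{e:dudley} and Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{e:sup}
\sup_B\|\nabla^mW\|\leq h\sqrt d\,a\,\ell^{-m},\qquad \sup_B\|\nabla^mZ\|\leq d^m/h,\qquad m=0,1,2 .
\end{equation}

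\begin{lem}\label{l:class}
There is a deterministic $L\geq1$ such that, whenever \eqref{e:sup} holds, the potential $V(\cdot/\sqrt L)$ belongs to $\mathcal V(n,\kappa,M,\eps)$ for all choices of the $u_j$ and $s_j$.
\end{lem}

This is verified in Appendix~\ref{a:class}. A known dilation does not affect the number of queries, so we work directly with \eqref{e:V} and with the observable $f=\sin y$.

Write $\gamma$ for the standard Gaussian measure in any dimension, and let $v=a^2+b^2$. Define
\[
\nu(dx)=\frac{e^{-\zeta F-v/2}\,\gamma(dx)}{\mathcal Z},\qquad
D=\nu\big(e^{\Lambda Q_F\Gamma}\big),\qquad
m_j=\frac{\nu\big(Q_F\Gamma_je^{\Lambda Q_F\Gamma}\big)}D,
\]
where $\mathcal Z$ normalizes $\nu$. None of these depends on the signs. Since $\sin y$ has Gaussian mean zero,
\begin{equation}\label{e:mean}
\mu\geq\frac9{10D}\,\nu\otimes\gamma,\qquad \mu(f)=c_2\sum_{j=1}^Js_jm_j,\qquad c_2=\frac1{10}\int\sin^2y\,\gamma(dy).
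\end{equation}

We record one more estimate. The hazard rate of the normal law at $w$ is at most $1+w_+$, so
\begin{equation}\label{e:tail}
cp\leq\bar\Phi(t')\leq Cp\qquad\text{whenever }|t'-t|\leq4h^{-1/2}.
\end{equation}
Let $R^2\sim\chi^2_d$ be independent of $u_j$. Then $Ru_j$ is standard Gaussian and $\P(R^2\geq d(1-1/h))\geq\frac12$. Consequently,
\begin{equation}\label{e:cap}
\P\big(u_j\cdot x\geq t-h^{-1/2}\big)\leq2\bar\Phi\big(t-4h^{-1/2}\big)\leq Cp\qquad\text{for every }x\in B .
\end{equation}

\subsection{The wells are heavy and hard to find}

Let $C_F=a^2k_\ell+b^2k_\tau$ be the covariance of $F$. Part (a) of the next lemma is an instance of quiet planting \cite{KZ}.

\begin{lem}\label{l:mass}
\begin{enumerate}[(a)]
\item Let $X\sim\nu$ given $F$. The law of $(F,X)$ is within $o(1)$ in total variation of the \emph{planted law}, under which $X\sim\gamma$ and $F=F'-C_F(X,\cdot)$. Here $F'=W'+Z'$ is a copy of the original field, independent of $X$.
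\item For each $j$, with probability at least $1-Cc_1-o(1)$, we have $D\leq2$ and $m_j\geq cc_1/J$.
\end{enumerate}
\end{lem}

\begin{proof}
For independent $X,X'\sim\gamma$ we have $\P(|X-X'|^2<d)\leq e^{-cd}$. Since $0\leq C_F\leq vk_\ell$, every Borel set $A\subset\R^d$ satisfies
\begin{equation}\label{e:second}
\Var\int_Ae^{-F-v/2}d\gamma=\iint_{A\times A}(e^{C_F}-1)\,d\gamma\,d\gamma\leq2ve^{-h^5/2}+e^{v-cd}\leq e^{-h^4}.
\end{equation}
The mean of this integral is $\gamma(A)$. We also have $\gamma(B_0^c)\leq e^{-cd/h^2}\leq e^{-h^4}$, and $\E e^{-\zeta F-v/2}\leq1$ at every point. Hence
\[
\E\int\big|e^{-\zeta F-v/2}-e^{-F-v/2}\big|\,d\gamma\leq2\gamma(B_0^c)=o(1),\qquad\E|\mathcal Z-1|=o(1).
\]
With respect to $\mathrm{Law}(F)\otimes\gamma$, the first law in (a) has density $e^{-\zeta F-v/2}/\mathcal Z$. By the Cameron--Martin formula, the planted law has density $e^{-F-v/2}$. The last display shows that their $L^1$ distance is $o(1)$, which proves (a).

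For (b), note that $D-1\leq e^\Lambda\sum_i\nu(u_i\cdot x>t)$. Thus $\E[\mathcal Z(D-1)]\leq e^\Lambda Jp=c_1$, and so $\P(D>2)\leq2c_1+o(1)$. Next, let
\[
A'=\{x\in B_0:u_j\cdot x\geq t+h^{-1/2}\},\qquad A=\{x\in A':u_i\cdot x\leq t\text{ for all }i\neq j\}.
\]
By \eqref{e:tail}, $\gamma(A')\geq cp$. By \eqref{e:cap}, the conditional mean of $\gamma(A'\setminus A)$ given $u_j$ is at most $CJp\,\gamma(A')\leq Cc_1\gamma(A')$. Therefore $\gamma(A)\geq cp$ with probability at least $1-Cc_1$.

The set $A$ is independent of $F$. Moreover,
\[
\E\int1_{F>-a^2/2}\,e^{-F-v/2}d\gamma=\P\big(N(-v,v)>-a^2/2\big)\leq e^{-v/8}\leq e^{-h^4}.
\]
Combine this with \eqref{e:second}, with $p\geq e^{-h}$, and with $\P(\mathcal Z>2)=o(1)$. We obtain $\nu(A\cap\{F\leq-a^2/2\})\geq cp$ with probability at least $1-Cc_1-o(1)$.

On $A\cap\{F\leq-a^2/2\}$ we have $Q_F=1$ and $\psi_j\geq e^{h^{3/2}}/J\geq h$, while the other $\psi_i$ vanish. Hence $\Gamma=\Gamma_j\geq h/(1+h)$, and $Q_F\Gamma_je^{\Lambda Q_F\Gamma}\geq e^{\Lambda-1}/2$. If also $D\leq2$, then $m_j\geq ce^\Lambda p=cc_1/J$.
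\end{proof}

In the \emph{reference experiment}, we draw the landscape as above and give the algorithm an input $X_0\sim\nu\otimes\gamma$. Let $\mathcal A_j$ be the event that the $x$-component of some query lies in $\mathcal W_j$.

\begin{lem}\label{l:find}
Under \eqref{e:budget}, the reference experiment satisfies $\P(\mathcal A_j)\leq Cc_1+o(1)$ for each $j$.
\end{lem}

\begin{proof}
The event $\mathcal A_j$ depends on the fields only through $F$. By Lemma~\ref{l:mass}(a), we may therefore use the planted law for $F$ and the $x$-component $X$ of the input. We may also assume $X\in B$. These steps cost $o(1)$.

Run the algorithm on the potential in which $\psi_j$ is replaced by zero. The two runs make the same queries up to and including the first one in $\mathcal W_j$, so the event $\mathcal A_j$ is unchanged. The modified run is independent of $u_j$. Condition on the input, the seed, and $(u_i,s_i)_{i\neq j}$. Each reply is then a known function of $(F',\nabla F')$ at the query point. Let $\widehat W$ and $\widehat Z$ be the conditional means of $W'$ and $Z'$ given those values. By Lemma~\ref{l:info} and \eqref{e:2T}, $\E\|\widehat W\|_W^2\leq2T$.

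Put $r^2=d/h^3$. Starting from $X$, greedily select queries $x_1',\dots,x_N'\in\mathcal L$ so that the points $X,x'_1,\dots,x'_N$ are at mutual distance at least $r$ and every query in $\mathcal L$ is within $r$ of one of them. Between distinct selected points, $k_\ell\leq e^{-h^2/2}$. It follows that
\[
F'(x_i')=F(x_i')+C_F(X,x_i')\leq-a^2/4+1 .
\]
Now $\widehat W(x_i')=F'(x_i')-\widehat Z(x_i')$, and $\E\sup_B|\widehat Z|\leq\E\sup_B|Z'|\leq1$. Outside an event of probability at most $16/a^2=o(1)$, we thus have $\widehat W(x_i')\leq-a^2/8$ for all $i$.

The matrix $(a^2k_\ell(x_i',x_{i'}'))$ has norm at most $a^2(1+Te^{-h^2/2})\leq2a^2$. Off the exceptional event, the reproducing property gives
\[
\frac{Na^4}{64}\leq\sum_{i=1}^N\widehat W(x_i')^2\leq2a^2\|\widehat W\|_W^2 .
\]
The expectation of $N$ off that event is therefore at most $256\,T/a^2$.

Finally we average over $u_j$. If $\mathcal A_j$ occurs, there are two possibilities. Either a selected point $x'$ satisfies $u_j\cdot x'\geq t-h^{-1/2}$, or a query $x\in\mathcal L$ and its nearest selected point $x'$ satisfy $u_j\cdot(x-x')\geq h^{-1/2}$. For each query, the second possibility has probability at most $e^{-d/(2hr^2)}=e^{-h^2/2}$, by the standard bound on spherical caps. Using \eqref{e:cap} for the first,
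\[
\P(\mathcal A_j)\leq Cp\Big(1+\frac{256\,T}{a^2}\Big)+Te^{-h^2/2}+o(1)\leq Cc_1+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Only the lower bound remains. Suppose an algorithm satisfies \eqref{e:mse} and \eqref{e:budget}. Let $\mathcal G$ be the event that \eqref{e:sup} holds and $D\leq2$. It does not involve the signs. On $\mathcal G$, Lemma~\ref{l:class} applies, and \eqref{e:mean} gives $\nu\otimes\gamma\leq3\mu$. In the reference experiment, therefore,
\begin{equation}\label{e:up}
\E\big[|\hat f-\mu(f)|^2;\mathcal G\big]\leq3\delta^2 .
\end{equation}

Condition on everything except the signs, which are still independent and uniform. The run can be generated by reading $s_j$ only when a query falls in $\mathcal W_j$. Given the signs that were read, $\hat f$ is determined, and the remaining signs are independent and uniform. By \eqref{e:mean},
\[
\E\big[|\hat f-\mu(f)|^2;\mathcal G\big]\geq c_2^2\sum_{j=1}^J\E\big[m_j^2;\mathcal G\setminus\mathcal A_j\big].
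\]
Choose $c_1$ small and then $C_0$ large. By Lemmas~\ref{l:mass} and~\ref{l:find}, the event $(\mathcal G\setminus\mathcal A_j)\cap\{m_j\geq cc_1/J\}$ has probability at least $\frac12$ for each $j$. The right side is then at least $c_3/J$, for an absolute constant $c_3\in(0,1)$.

Take $J=\lfloor c_3/(4\delta^2)\rfloor$, which is at least one when $\delta$ is small. This contradicts \eqref{e:up}. Hence
\[
\mathsf N>a^2e^\Lambda J\geq\frac d{h^{13}}\cdot\frac{e^{M-1/2}\kappa}{h^7}\cdot\frac{c_3}{8\delta^2},
\]
which is the lower bound in \eqref{e:main}.
\end{proof}

\section{An alternative algorithm for rough harmonic landscapes}\label{s:alg}

We now show that the rate $\min\{n,1/\eps\}$ is exact over the whole range of $\eps$ when the smooth part is an unknown harmonic well. Let $\mathcal H(n,\eps)$ consist of the $V\in\mathcal V(n,2,1,\eps)$ for which
\begin{itemize}
\item $\frac12I\preceq\nabla^2V_0\preceq I$ on $\R^n$;
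\item $\nabla^2V_0$ equals a constant matrix $A$ on $\{|x|\leq n^{10}\}$;
\item the minimizer $x_*$ of $V_0$ satisfies $|x_*|\leq n$.
\end{itemize}
The algorithm knows neither $A$ nor $x_*$, and it receives no initial sample. Let $\mathsf S(n,\eps)$ be the least number of queries that suffices, for every $V\in\mathcal H(n,\eps)$, to output a point whose law is within $1/10$ of $\mu$ in total variation.

\begin{thm}\label{t:harm}
For all $n$ larger than an absolute constant and all $0<\eps\leq1$,
\[
\frac{c}{\log n}\,\min\{n,1/\eps\}\ \leq\ \mathsf S(n,\eps)\ \leq\ C(\log n)^{3/2}\min\{n,1/\eps\}.
\]
\end{thm}

Averaging rough forces takes about $\eps^{-2}$ evaluations to recover $\nabla V_0(x)$ to unit accuracy. Our sampler never recovers this vector. It produces $\nabla V_0(x)$ plus Gaussian noise of known covariance, and then uses that noise as part of the thermal fluctuation.

\subsection{Converting force errors into Gaussian noise}

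Producing a mean plus exactly Gaussian noise is also the goal of a subroutine in \cite{OpenAI}, where it is achieved by other means. The construction below is in the spirit of subsampling in piecewise deterministic samplers \cite{BFR} and of the Gaussian fixed point walk \cite{LSS}.

Let $U$ be a random vector with $|U|\leq G$ and mean $m$, and let $\beta\geq1$. Start from $Y_0\sim N(0,I)$. At each time $t\in[0,1]$ of a Poisson process of rate $2\beta G$, do the following.
\begin{enumerate}
\item Draw a fresh copy of $U$. If $U\neq0$, set $u=U/|U|$ and continue.
\item With probability
\begin{equation}\label{e:accept}
\frac{|U|}{G}\,\min\Big\{1,\frac{(\beta-u\cdot(Y-tm))_+}{2\beta}\Big\},
\end{equation}
replace $Y$ by $Y+\rho u$, where $\rho$ is exponential with rate $\beta$.
\end{enumerate}
The unknown mean enters each step only through the scalar $u\cdot m$.

\begin{lem}\label{l:gauss}
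The law of $Y_1$ is within $Ge^{-\beta^2/2}$ of $N(m,I)$ in total variation.
\end{lem}

\begin{proof}
Let $q_t$ be the density of $N(tm,I)$. Consider first the unclipped, possibly negative, jump rate $|U|(\beta-u\cdot(y-tm))$. Its product with $q_t$ is $|U|(\beta+\partial_u)q_t$, which is the loss term in the forward equation. The gain term is
\[
|U|\int_0^\infty\beta e^{-\beta\rho}\,\big[(\beta+\partial_u)q_t\big](y-\rho u)\,d\rho=|U|\,\beta\,q_t(y).
\]
Gain minus loss is $-U\cdot\nabla q_t$. Its mean over $U$ is $-m\cdot\nabla q_t=\partial_tq_t$.

Clipping changes the rate by at most $G(|u\cdot(y-tm)|-\beta)_+$, whose integral against $q_t$ is at most $Ge^{-\beta^2/2}$. Hence $q_t$ solves the forward equation of $Y$ up to an error of $L^1$ norm at most $2Ge^{-\beta^2/2}$. The process has bounded rates, and its evolution contracts $L^1$. Duhamel's formula on $[0,1]$ completes the proof.
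\end{proof}

\subsection{The sampler and its optimality}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:harm}]
Normalize $|V_1|\leq1$ and put $R=n^9$.

\emph{Step 1: a Gaussian force.} Let $|x|\leq n^3$. Since $V_0$ is quadratic within distance $R$ of $x$, every unit vector $u$ satisfies
\begin{equation}\label{e:chord}
\frac{V(x+Ru)-V(x-Ru)}{2R}=u\cdot\nabla V_0(x)+O(n^{-9}).
\end{equation}
Suppose first that $1/\eps\leq n$. For $\eta$ uniform in the unit ball, let
\[
U=\nabla V(x+R\eta)+\nabla V(x-R\eta)-2\nabla V(x).
\]
The contributions of $V_0$ cancel, so $|U|\leq G:=4/\eps$. The divergence theorem gives $|\E\nabla V_1(x\pm R\eta)|\leq n/R$. Hence $m=\E U$ is within $O(n^{-8})$ of $2(\nabla V_0(x)-\nabla V(x))$. By \eqref{e:chord}, two queries determine any $u\cdot m$ to within $O(n^{-8})$.

Run the process of Lemma~\ref{l:gauss} with $\beta=\sqrt{6\log n}$, using these approximate values. Each probability \eqref{e:accept} changes by $O(n^{-8})$, and there are $2\beta G$ events on average. The law of $\nabla V(x)+Y_1/2$ is therefore within $O(n^{-2})$ of
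\begin{equation}\label{e:oracle}
N\big(\nabla V_0(x),\tfrac14I\big)
\end{equation}
in total variation. The expected cost is at most $C\eps^{-1}\sqrt{\log n}$ queries.

If $1/\eps>n$, apply \eqref{e:chord} to the $n$ coordinate vectors and add Gaussian noise. This gives \eqref{e:oracle} to the same accuracy with $2n$ queries.

\emph{Step 2: a sample from $\mu_0$.} Define coefficients $\alpha_j$ by
\[
\varphi(w)=\sqrt{\frac{3/4+w}{1-w^2}}=\sum_{j\geq0}\alpha_jw^j,\qquad\text{so that}\qquad \varphi(w)^2+\frac1{4(1-w^2)}=\frac1{1-w}.
\]
The function $\varphi$ is analytic and bounded by $2$ on $|w|<3/4$. Thus $|\alpha_j|\leq2(4/3)^j$. Let $K=\lceil\log n/\log(3/2)\rceil$, draw a single $\xi\sim N(0,I)$, and iterate
\[
z_0=0,\qquad z_{k+1}=z_k-\mathcal O(z_k)+\alpha_{K-1-k}\,\xi,\qquad 0\leq k<K,
\]
where $\mathcal O(x)$ denotes a fresh draw from \eqref{e:oracle}.

We analyze the recursion with exact draws and with $\nabla V_0(x)$ replaced by $A(x-x_*)$. Put $E=I-A$, so that $\|E\|\leq\frac12$. Since $|\alpha_j|\leq Cn$ for $j<K$, all iterates satisfy $|z_k|\leq n^3$ with probability $1-o(1)$ as $n\to\infty$. By Step 1, the actual and idealized recursions can then be coupled to agree with probability $1-o(1)$. For independent standard Gaussians $\xi_j$,
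\[
z_K-x_*=-E^Kx_*+\sum_{j<K}\alpha_jE^j\xi+\frac12\sum_{j<K}E^j\xi_j .
\]
This vector is Gaussian, and its mean has norm at most $2^{-K}n=o(1)$. Its covariance differs from $(I-E)^{-1}=A^{-1}$ by $O((2/3)^K)=O(1/n)$ in operator norm, and hence by $O(n^{-1/2})$ in Frobenius norm. So the law of $z_K$ is within $o(1)$ of $N(x_*,A^{-1})$ in total variation. That law is within $o(1)$ of $\mu_0$, because the two densities are proportional on $\{|x|\leq n^{10}\}$ and both have mass $o(1)$ outside it.

\emph{Step 3: rejection.} Accept $z=z_K$ with probability $e^{V_1(0)-V_1(z)-1}\in[e^{-2},1]$. This number can be computed to within $o(1)$ from four queries, by \eqref{e:chord} and the identity $V_0(z)-V_0(0)=z\cdot\nabla V_0(z/2)$. Make at most $100$ independent attempts, and return the first accepted point. Its law is within $(1-e^{-2})^{100}+o(1)$ of $\mu$.

The expected cost is at most $C(\log n)^{3/2}\min\{n,1/\eps\}$. Stopping at $100$ times this bound adds at most $1/100$ to the error.
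\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:harm}]
Let $d=\lfloor\min\{n,1/\eps\}\rfloor$. At least one query is needed, because $x_*$ is unknown. We may therefore assume that $d$ exceeds any given absolute constant. Write $x'$ for the first $d$ coordinates of $x$.

Let $\theta\sim N(0,\varsigma^2I_d)$ with $\varsigma^2=800$. Let $Z$ be an independent centered Gaussian field with covariance $b^2k_{1/d}$, where $b^2=c/(d\log n)$. Set $\zeta(x')=\chi(2-|x'|^2/n^{20})$ and
\[
V_0(x)=\tfrac38|x|^2+\zeta(x')\,\theta\cdot x',\qquad V_1(x)=\zeta(x')Z(x').
\]
The Hessian of $\zeta\,\theta\cdot x'$ is $O(|\theta|n^{-10})$. By this and \eqref{e:dudley}, for small $c$ the following holds with probability at least $0.98$: $V\in\mathcal H(n,\eps)$ and $x_*'=-\frac43\theta$.

On that event, strong convexity gives $\mu_0(|x'-x_*'|^2)\leq2d$. Since $\mu\leq e\,\mu_0$, we get $\mu(|x'-x_*'|>10\sqrt d)\leq0.06$. The output $Y$ of a successful sampler must therefore satisfy
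\begin{equation}\label{e:close}
\P\big(|\tfrac34Y'+\theta|\leq10\sqrt d\big)\geq0.8 .
\end{equation}

The replies are functions of the value and gradient of $F=\theta\cdot x'+Z$. Condition on the seed and apply Lemma~\ref{l:info}(b), in which $\mathcal I\leq CT\log n$. Suppose $\mathcal I\leq d/4$. Then the conditional covariance of $\theta$ has at least $d/2$ eigenvalues of size at least $400$. A Gaussian law gives no ball more mass than the ball of the same radius centered at its mean (Anderson's inequality). The probability in \eqref{e:close} is thus at most $\P(\chi^2_{\lceil d/2\rceil}\leq d/4)\leq\frac12$. This is a contradiction, so $T\geq cd/\log n$.
\end{proof}

\section{Discussion}\label{s:disc}

Theorem~\ref{t:main} shows that robustness to roughness has a price, and that for $\eps\leq1/n$ RWM pays essentially no more than is necessary. The Modified MALA and independence samplers of \cite{PS} lie outside our model when $V_0$ is supplied by the user. If the surrogate has to be computed from $V$, as with local entropy, the whole procedure is an algorithm in our sense and obeys \eqref{e:main}. In the range of the theorem, a substantial gain for $\eps\leq 1/n$ must come from structure beyond \eqref{e:smooth} and \eqref{e:rough}.

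Several questions are not settled here.
\begin{enumerate}[(i)]
\item For general $V_0$ and $\eps\gg1/n$, the two sides of \eqref{e:main} do not match. Theorem~\ref{t:harm} suggests that the lower bound is the correct one, up to a factor $n^{o(1)}$. However, its sampler uses very long chords, which are informative only because $V_0$ is quadratic along them.

\item For large $\kappa$ our hard landscapes have a nonconvex $V_0$. We do not determine the dependence on $\kappa$ when $V_0$ is convex.

\item The lower bounds are worst-case statements, proved with random roughness. They do not apply to a prescribed periodic profile, or to separable models in which $M$ grows linearly with $n$.

\item We have not treated queries that return Hessians, and the powers of $H$ are far from optimal.
\end{enumerate}

\appendix

\section{Details of the Fourier estimate}\label{a:xi}

We bound the function $\Xi$ from Lemma~\ref{l:mask}. Let $\Delta=\xi\cdot\omega+|\omega|^2/2$, so that $\gamma(\xi+\omega)=e^{-\Delta}\gamma(\xi)$. Then
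\[
\Xi(\xi,\omega)=4\sinh^2(\Delta/2)\,(1+1/d)^{d/2}\exp\Big(-\frac{|\xi|^2/2+\Delta}{d+1}\Big)\leq2\Delta^2e^{2|\Delta|}e^{-|\xi|^2/(4d)} .
\]
Let $\omega\sim N(0,\vartheta I)$ with $\vartheta=\ell^{-2}\leq1/(64d)$. Gaussian moments give
\[
(\E\Delta^4)^{1/2}\leq C(\vartheta|\xi|^2+\vartheta^2d^2).
\]
By the Cauchy--Schwarz inequality,
\[
\big(\E e^{4|\Delta|}\big)^{1/2}\leq\big(\E e^{8|\xi\cdot\omega|}\big)^{1/4}\big(\E e^{4|\omega|^2}\big)^{1/4}\leq2^{1/4}e^{8\vartheta|\xi|^2}(1-8\vartheta)^{-d/8}\leq Ce^{|\xi|^2/(8d)} .
\]
A second application of Cauchy--Schwarz yields, uniformly in $\xi$,
\[
\E\,\Xi(\xi,\omega)\leq C(\vartheta|\xi|^2+\vartheta^2d^2)\,e^{-|\xi|^2/(8d)}\leq C\vartheta d .
\]

\section{Details of the landscape decomposition}\label{a:class}

We prove Lemma~\ref{l:class}. Define $Q_W$ as $Q_F$, with $W$ in place of $F$. Split \eqref{e:V} into
\begin{align*}
V_0&=\tfrac12(|x|^2+y^2+|z|^2)+\zeta W-\Lambda_0Q_W\Gamma,\\
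V_1&=\zeta Z-(M-\tfrac12)Q_F\Gamma-\Lambda_0(Q_F-Q_W)\Gamma-\log\big(1+\tfrac1{10}Q_F\Sigma\sin y\big).
\end{align*}
Below, $m\in\{1,2\}$. We use \eqref{e:sup}, $\Lambda\leq h$ and $d\geq h^{30}$ throughout.

\emph{The ingredients.} We have $\|\nabla^m\zeta\|\leq C(h/\sqrt d)^m\leq\ell^{-m}\leq1$. Since $|\Psi^{(m)}|\leq C(1+\Psi)$,
\[
\sum_j\|\nabla^m\psi_j\|\leq Ch^{2m}\Big(1+\sum_j\psi_j\Big),\qquad\text{and hence}\qquad\|\nabla^m\Gamma\|+\|\nabla^m\Sigma\|\leq Ch^{2m}.
\]
On $B$ we have $\|\nabla^mW\|/a^2\leq1$ and $\|\nabla^mZ\|/a^2\leq h^{12}d^{m-1}$. Therefore
\[
\|\nabla^mQ_W\|\leq C,\qquad\|\nabla^mQ_F\|\leq Ch^{12}d^{m-1},\qquad|Q_F-Q_W|\leq\frac C{ha^2}.
\]

\emph{The rough part.} These estimates give
\[
\osc V_1\leq\frac2h+M-\frac12+\frac C{a^2}+\log\frac{11}9\leq M,\qquad
\|\nabla^mV_1\|\leq\frac{4d^m}h+Ch^{13}d^{m-1}\leq d^m\leq\eps^{-m}.
\]

\emph{The smooth part.} We have $\|\nabla^2(\zeta W)\|\leq4h\sqrt d\,a\ell^{-2}=4h^{-1/2}\leq\frac14$. The first two terms of $V_0$ thus have Hessian between $\frac34I$ and $\frac54I$. The third has oscillation at most $\Lambda_0$ and Hessian norm at most $C\Lambda_0h^4$.

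Two standard facts now apply \cite{BGL}. A potential with Hessian at least $\rho I$ has Poincar\'e constant at most $1/\rho$. A perturbation of oscillation $\Lambda_0$ multiplies the Poincar\'e constant by at most $e^{\Lambda_0}$. Hence $\mu_0$ has Poincar\'e constant at most $\frac43e^{\Lambda_0}$.

Take $L=\frac54$ if $\Lambda_0=0$, and $L=h^6$ otherwise. In both cases $\|\nabla^2V_0\|\leq L$ and $\frac43Le^{\Lambda_0}\leq\kappa$. Dilation by $\sqrt L$ then gives \eqref{e:smooth}, and it preserves \eqref{e:rough} because $L\geq1$. \qed

\end{document}
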